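\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\arccosh}{arccosh}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\sol}{\mathtt{x}}
\newcommand{\err}{\mathtt{err}}
\newcommand{\res}{\mathtt{res}}
\newcommand{\f}{\mathtt{f}}
\newcommand{\kryl}{\mathcal{K}}
\newcommand{\rat}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\begin{document}

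\title[Optimal transfer of error bounds between shifts]{Optimal transfer of error bounds between shifted linear systems in rational Krylov methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how large the error of a rational Krylov method can be for a shifted linear system, given bounds on its error at some reference shifts. The matrix $A$ is Hermitian with spectrum in $[a,b]$, the poles lie outside $[a,b]$ and are closed under conjugation, and the reference shifts are real and outside $[a,b]$. Errors are relative errors in the energy norm, extended to nonreal shifts through the quadratic form of the resolvent. We prove that the error at any shift outside $[a,b]$ is given exactly by the Chebyshev rational function of a subinterval, and that the same function bounds the error from below at all real shifts outside $[a,b]$. The worst case over all matrices and vectors is therefore a worst case over intervals. This gives bounds for $f(A)\vec b$ and $\vec b^*f(A)\vec b$ which do not diverge when the reference shift is kept fixed, unlike the known ones. For a positive definite $A$ and a unit vector $\vec b$, we also show that a relative error $\eps$ after $m$ conjugate gradient steps implies a Lanczos error of at most $\eps\,(\norm{A}_2(1+\log(2/\eps))/(2m^2))^{\alpha}$ for $A^\alpha\vec b$, $0<\alpha<1$. This is optimal up to a factor depending only on $\alpha$ when $m\ge2$ and $e^{-m}\le\eps\le 1/2$.
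\end{abstract}

\maketitle

\section{Introduction}

Polynomial and rational Krylov methods are standard tools for applying a function of a large matrix $A$ to a vector $\vec b$ \cite{Guettel13,Survey26}. When $f$ is an integral of resolvents, the error in $f(A)\vec b$ is an integral of the errors of the shifted linear systems $(A-zI)\vec x=\vec b$, all solved in the same subspace. This fact underlies a priori bounds \cite{FGS14}, a posteriori bounds \cite{FrommerSchweitzer16} and near-optimality results \cite{ChenPersson26}.

Chen, Greenbaum, Musco and Musco \cite{CGMM22} bounded all of these errors by the error at one reference shift $w$, and Simunec \cite{Simunec23} extended their approach to rational Krylov methods. Suppose that $A$ is Hermitian and that its spectrum is only known to lie in $[a,b]$. For a subspace of dimension $m$ with denominator $q$, the a priori bounds of both papers rest on the residual inequality
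\begin{equation}\label{eq:old}
\norm{\res_m(z)}_2\le \abs*{\frac{q(z)}{q(w)}}\,\norm{h_{w,z}}_{[a,b]}^m\,\norm{\res_m(w)}_2,
\qquad h_{w,z}(x):=\frac{x-w}{x-z},
\end{equation}
where $\norm{\cdot}_{[a,b]}$ is the supremum norm. The factor in front can grow exponentially with $m$, and in the experiments of \cite[Section~6.1]{Simunec23} the bounds with a fixed $w$ diverge while the method converges. The remedy proposed there is to take a set of reference shifts and to select the best one for each $z$. This leads us to ask how much information the reference shifts actually contain: \emph{if the error is bounded at some shifts, how large can it be at another one?}

In this work we answer this question exactly, for real reference shifts outside $[a,b]$ and for poles outside $[a,b]$ that are closed under conjugation. Let $\eta_m(z)$ be the relative error in the energy norm, whose extension to nonreal $z$ is defined in \eqref{eq:eta}, and let $T_J$ be the Chebyshev rational function of an interval $J$ with the poles of the method. Our main result, Theorem~\ref{thm:main}, associates with each $z\in\C\setminus[a,b]$ that is not a pole an \emph{effective interval} $J\subset[a,b]$ such that
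\[
\eta_m(z)=\frac1{\abs{T_J(z)}},\qquad \eta_m(w)\ge\frac1{\abs{T_J(w)}}\quad\text{for all } w\in\R\setminus[a,b].
\]
Every function $1/\abs{T_J}$ is itself the error of some problem. Hence the worst case under any set of reference bounds is found by optimizing over the two endpoints of $J$. For real $z$ we solve this optimization explicitly when there is one reference shift, and when $z$ lies between two reference shifts to the left of $a$ at which the errors are known. For the conjugate gradient method (CG) with a positive definite matrix $A$, one consequence is
\begin{equation}\label{eq:holder-intro}
\eta_m(0)\le 2\,\eta_m(-t)^{\sqrt{\lambda_{\min}/(\lambda_{\min}+t)}},\qquad t>0,
\end{equation}
whatever the number of steps, the right-hand side and the rest of the spectrum.

Without reference shifts, the answer for real $z$ is the known bound $\eta_m(z)\le1/\abs{T_{[a,b]}(z)}$. For CG, its sharpness goes back to Meinardus \cite{Meinardus63} and Greenbaum \cite{Greenbaum79}. The rational version is contained, in the language of Markov functions, in the proof of \cite[Theorem~2.1]{BBL22}; see \cite{Beckermann11} for related residual bounds. These results bound the error at each shift separately, as do the near-optimality bounds of \cite{ChenPersson26}. We are not aware of an earlier sharp relation between different shifts that does not involve the Ritz values, even for CG.

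Section~\ref{sec:prelim} collects facts on shifted systems and Chebyshev rational functions, and Section~\ref{sec:main} proves the main theorem. Explicit bounds for linear systems are derived and compared with \eqref{eq:old} in Section~\ref{sec:linsys}. Matrix functions and quadratic forms are treated in Section~\ref{sec:matfun}, and the Lanczos method in Section~\ref{sec:lanczos}. We conclude in Section~\ref{sec:conclusions}.

\subsection{Basic definitions}

We work in exact arithmetic. Fix $a<b$, an integer $m\ge1$ and poles $\xi_1,\dots,\xi_{m-1}$ in $(\C\cup\{\infty\})\setminus[a,b]$, closed under conjugation counting multiplicities. We set $\xi_0=\infty$ and
\[
q(x)=\prod_{\xi_j\ne\infty}(x-\xi_j),\qquad \Omega=\{z\in\C\setminus[a,b]: q(z)\ne0\}.
\]
The polynomial $q$ is real. With $\Pi_k$ the polynomials of degree at most $k$, the polynomial and rational Krylov subspaces are
\[
\kryl_m(A,\vec b)=\{p(A)\vec b:p\in\Pi_{m-1}\},\qquad \rat_m(A,\vec b)=q(A)^{-1}\kryl_m(A,\vec b).
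\]
A \emph{problem} is a pair $(A,\vec b)$ of any order, where $A$ is Hermitian with spectrum in $[a,b]$, $\norm{\vec b}_2=1$ and $\dim\kryl_{m+1}(A,\vec b)=m+1$. If the last condition fails, the method is exact and all of our upper bounds are trivial. An \emph{interval} always means $J=[c,d]$ with $a\le c<d\le b$.

Let $V_m$ be an orthonormal basis of $\rat_m(A,\vec b)$ and let $A_m=V_m^*AV_m$. The approximation to $f(A)\vec b$ is $\f_m=V_mf(A_m)V_m^*\vec b$. For $z\notin[a,b]$ we write, following \cite{Simunec23},
\begin{gather*}
\sol(z)=(A-zI)^{-1}\vec b,\qquad \sol_m(z)=V_m(A_m-zI)^{-1}V_m^*\vec b,\\
\err_m(z)=\sol(z)-\sol_m(z),\qquad \res_m(z)=(A-zI)\err_m(z).
\end{gather*}

\section{Results on shifted linear systems and Chebyshev rational functions}\label{sec:prelim}

\subsection{Background: the relative error of a shifted system}

Let $\chi$ be the monic polynomial of degree $m$ for which $\vec u:=\chi(A)q(A)^{-1}\vec b$ is orthogonal to $\rat_m(A,\vec b)$. It is an orthogonal polynomial for a positive measure on $[a,b]$ with at least $m+1$ support points. Hence it is real, its zeros lie in $(a,b)$, and $\vec u\neq\vec 0$. We have \cite[Section~2.3]{Simunec23}
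\begin{equation}\label{eq:res}
\res_m(z)=\frac{q(z)}{\chi(z)}\,\vec u .
\end{equation}
Indeed, $x\mapsto\big(1-\frac{q(z)\chi(x)}{\chi(z)q(x)}\big)/(x-z)$ belongs to $\Pi_{m-1}/q$. It thus defines a vector of $\rat_m(A,\vec b)$ with residual \eqref{eq:res}, and this residual satisfies the Galerkin condition.

Define $G(z)=\vec b^*\sol(z)$ and $G_m(z)=\vec b^*\sol_m(z)$. Substituting $\vec b=(A-\bar zI)\sol_m(\bar z)+\res_m(\bar z)$ into $\vec b^*\err_m(z)$ gives
\begin{equation}\label{eq:quad}
G(z)-G_m(z)=\frac{q(z)^2}{\chi(z)^2}\,\vec u^*(A-zI)^{-1}\vec u .
\end{equation}
Since $G(z)=\sol(z)^*(A-\bar zI)\sol(z)\ne0$, we can define
\begin{equation}\label{eq:eta}
\rho_m(z)=1-\frac{G_m(z)}{G(z)},\qquad \eta_m(z)=\abs{\rho_m(z)}^{1/2}.
\end{equation}
These quantities vanish at the finite poles and nowhere else outside $[a,b]$. For real $w\notin[a,b]$, Galerkin orthogonality gives
\begin{equation}\label{eq:energy}
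\begin{aligned}
G_m(w)&=\sol_m(w)^*(A-wI)\sol_m(w),\\
G(w)-G_m(w)&=\err_m(w)^*(A-wI)\err_m(w).
\end{aligned}
\end{equation}
Thus $0\le\rho_m(w)<1$, and $\eta_m(w)$ is the relative error in the energy norm of the definite matrix $A-wI$. For all shifts it is comparable to the Euclidean error.

\begin{lemma}\label{lem:norms}
For $z\notin[a,b]$, let $\delta(z)=\min_{x\in[a,b]}\abs{x-z}$ and $\kappa(z)=\max_{x\in[a,b]}\abs{x-z}/\delta(z)$. Then
\[
\norm{\err_m(z)}_2\le\frac{\eta_m(z)}{\delta(z)},\qquad
\frac{\eta_m(z)}{\sqrt{\kappa(z)}}\le\frac{\norm{\err_m(z)}_2}{\norm{\sol(z)}_2}\le\sqrt{\kappa(z)}\,\eta_m(z).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:res} and \eqref{eq:quad}, $\abs{G(z)-G_m(z)}=\abs{\err_m(z)^*(A-\bar zI)\err_m(z)}$. Every vector $\vec y$ satisfies $\delta(z)\norm{\vec y}_2^2\le\abs{\vec y^*(A-\bar zI)\vec y}\le\kappa(z)\delta(z)\norm{\vec y}_2^2$. Apply this to $\err_m(z)$ and $\sol(z)$, and use $\abs{G(z)}\le1/\delta(z)$ for the first bound.
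\end{proof}

\subsection{Chebyshev rational functions}

For $J=[c,d]$, the principal branch of $\varphi_J(x)=\sqrt{(x-d)/(x-c)}$ maps the complement of $J$ in the Riemann sphere conformally onto the right half-plane. Let
\[
B_J(x)=\prod_{j=0}^{m-1}\frac{\varphi_J(\xi_j)-\varphi_J(x)}{\varphi_J(\xi_j)+\varphi_J(x)},\qquad
T_J=\frac12\Big(B_J+\frac1{B_J}\Big).
\]
The function $T_J$ is the classical Chebyshev rational function; see \cite{BEZ94} and \cite[Section~2.1]{BBL22}. Since the poles are closed under conjugation, $B_J$ is a Blaschke product of degree $m$ in the variable $\varphi_J$, and $\abs{B_J}<1$ outside $J$. The function $T_J$ is even in $\varphi_J$, so it is rational in $x$. More precisely, $T_J=t_J/q$ for a real polynomial $t_J$ of degree $m$. As $x$ traverses $J$, the argument of $B_J$ changes monotonically by $m\pi$. Therefore $\abs{T_J}\le1$ on $J$, the values $\pm1$ are taken alternately at $m+1$ points of $J$, and the zeros of $t_J$ interlace these points. For $z\in\Omega$ we have
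\begin{equation}\label{eq:TB}
\frac{2\abs{B_J(z)}}{1+\abs{B_J(z)}^2}\le\frac1{\abs{T_J(z)}}\le\frac{2\abs{B_J(z)}}{1-\abs{B_J(z)}^2},
\end{equation}
with equality on the left if $z$ is real. At the poles we set $1/T_J=0$.

\begin{lemma}\label{lem:deriv}
The numbers $S_\pm=\sum_{j=0}^{m-1}\varphi_J(\xi_j)^{\pm1}$ are positive, and for $z\in\Omega$
\[
\frac{\partial}{\partial c}\log\abs{B_J(z)}=-\frac{S_+}{d-c}\Real\varphi_J(z),\qquad
\frac{\partial}{\partial d}\log\abs{B_J(z)}=\frac{S_-}{d-c}\Real\frac1{\varphi_J(z)}.
\]
In particular, $\abs{B_J(z)}$ increases strictly when $J$ is enlarged. It tends to $0$ as $J$ shrinks to a point.
\end{lemma}

\begin{proof}
Write $\varphi=\varphi_J(z)$ and $\varphi_j=\varphi_J(\xi_j)$. The $\varphi_j$ have positive real parts and are closed under conjugation, so $S_\pm>0$. For either partial derivative,
\[
\partial\log\frac{\varphi_j-\varphi}{\varphi_j+\varphi}=\frac{2\varphi\varphi_j}{\varphi_j^2-\varphi^2}\,\partial(\log\varphi_j-\log\varphi).
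\]
Moreover, $\partial_c\log\varphi=\frac{1-\varphi^2}{2(d-c)}$ and $\partial_d\log\varphi=\frac{1-\varphi^{-2}}{2(d-c)}$, and likewise for $\varphi_j$. The $j$th factor therefore contributes $-\varphi\varphi_j/(d-c)$ and $1/((d-c)\varphi\varphi_j)$, respectively. Sum over $j$ and take real parts. Finally, $\abs{B_J(z)}\le\abs{1-\varphi}/\abs{1+\varphi}$, and $\varphi\to1$ as $d-c\to0$.
\end{proof}

\subsection{Problems of order $m+1$}

For the smallest possible problems, the relative error can be computed explicitly. The divided difference argument below is familiar from the worst-case analysis of CG; see \cite{Greenbaum79} and \cite[Section~3]{ChenPersson26}.

\begin{lemma}\label{lem:small}
\leavevmode
\begin{enumerate}
\item[(i)] For a problem of order $m+1$ with eigenvalues $\lambda_0<\dots<\lambda_m$, we have $\rho_m=q^2/r$ for a real polynomial $r$ of degree $2m$. The function $r/q^2$ equals $1$ at each $\lambda_i$ and has a zero in each $(\lambda_{i-1},\lambda_i)$.
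\item[(ii)] For every interval $J$ there is a real problem of order $m+1$ with $\rho_m=T_J^{-2}$. We call it the \emph{model problem} of $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega_i>0$ be the squared moduli of the eigenvector components of $\vec b$, and let $D(x)=\prod_i(x-\lambda_i)$. Then $G=-N/D$, where $N$ is monic of degree $m$ and $N(\lambda_i)=\omega_iD'(\lambda_i)$. Up to scaling, the only functional on $m+1$ points that annihilates $\Pi_{m-1}$ is the divided difference. Hence the condition $\vec u\perp\rat_m(A,\vec b)$ is equivalent to
\begin{equation}\label{eq:dd}
\frac{\omega_i\,\chi(\lambda_i)}{q(\lambda_i)^2}=\frac{\gamma}{D'(\lambda_i)},\qquad i=0,\dots,m,
\end{equation}
for some real $\gamma\ne0$. Partial fractions now give $\vec u^*(A-zI)^{-1}\vec u=-\gamma\chi(z)/D(z)$, and \eqref{eq:quad} yields $\rho_m=q^2/r$ with $r=\chi N/\gamma$. By \eqref{eq:dd}, $r(\lambda_i)=q(\lambda_i)^2$ and the numbers $\chi(\lambda_i)$ alternate in sign. This proves (i).

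For (ii), let the $\lambda_i$ be the alternation points of $T_J$, and write $t_J=\ell\,\hat t$ with $\hat t$ monic. The numbers $\omega_i=\hat t(\lambda_i)/D'(\lambda_i)$ are positive by interlacing, and they sum to $1$. Take $A=\operatorname{diag}(\lambda_i)$ and $\vec b=(\sqrt{\omega_i})_i$. Then $N=\hat t$, and \eqref{eq:dd} holds with $\chi=\hat t$ and $\gamma=\ell^{-2}$. Thus $r=t_J^2$.
\end{proof}

\section{The effective interval of a shift}\label{sec:main}

The next theorem shows that, for a given target shift, every problem can be replaced by a model problem. The replacement preserves the error at the target and does not increase it at any real shift.

\begin{theorem}\label{thm:main}
For every problem and every $z\in\Omega$ there is an interval $J\subset[a,b]$ such that
\[
\rho_m(z)=T_J(z)^{-2}\qquad\text{and}\qquad \rho_m(w)\ge T_J(w)^{-2}\quad\text{for all } w\in\R\setminus[a,b].
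\]
\end{theorem}

We call such a $J$ an \emph{effective interval} at $z$. The proof has two steps. The first reduces the order of the problem to $m+1$.

\begin{lemma}\label{lem:compress}
For every problem and every $z\in\Omega$ there is a problem of order $m+1$ whose relative error $\tilde\rho_m$ satisfies $\tilde\rho_m(z)=\rho_m(z)$ and $\tilde\rho_m\le\rho_m$ on $\R\setminus[a,b]$.
\end{lemma}

\begin{proof}
Let $\vec y=(A-zI)^{-1}q(A)^{-1}\vec b$, and let $U$ be an orthonormal basis of the space $\kryl_{m+1}(A,\vec y)$, which has dimension $m+1$. Put $\tilde A=U^*AU$, $\tilde{\vec b}=U^*\vec b$ and $\tilde{\vec y}=U^*\vec y$. The spectrum of $\tilde A$ lies in $[a,b]$, and
\begin{equation}\label{eq:exact}
p(A)\vec y=Up(\tilde A)\tilde{\vec y}\qquad\text{for all }p\in\Pi_m.
\end{equation}
The choice $p(x)=(x-z)q(x)$ gives $\vec b=U\tilde{\vec b}$ and $\tilde{\vec b}=(\tilde A-zI)q(\tilde A)\tilde{\vec y}$. Since $\tilde{\vec y}$ is cyclic for $\tilde A$, so is $\tilde{\vec b}$. Hence $(\tilde A,\tilde{\vec b})$ is a problem, and we denote its quadratic forms by $\tilde G$ and $\tilde G_m$.

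Taking $p\in(x-z)\Pi_{m-1}$ in \eqref{eq:exact} shows that $U\rat_m(\tilde A,\tilde{\vec b})=\rat_m(A,\vec b)$, so $\tilde G_m=G_m$. Taking $p=q$ shows that $U(\tilde A-zI)^{-1}\tilde{\vec b}=\sol(z)$, so $\tilde G(z)=G(z)$. Thus $\tilde\rho_m(z)=\rho_m(z)$.

For real $w\notin[a,b]$, the vector $U(\tilde A-wI)^{-1}\tilde{\vec b}$ is the Galerkin approximation to $\sol(w)$ from the range of $U$. The identities \eqref{eq:energy} hold for this subspace too, and they give $0<\tilde G(w)/G(w)\le1$. As $G_m(w)/G(w)>0$, it follows that $\tilde\rho_m(w)\le\rho_m(w)$.
\end{proof}

The second step is an extremal property of $T_J$. It is proved by a correction argument of the kind used for Chebyshev's alternation theorem. Let $\mathcal A$ be the set of real polynomials $p\in\Pi_{2m}$ for which there are points
\begin{equation}\label{eq:alt}
a\le x_0<\dots<x_{2m}\le b\qquad\text{with}\qquad(-1)^kp(x_k)\ge q(x_k)^2,\quad k=0,\dots,2m.
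\end{equation}
Such a polynomial has $2m$ simple zeros in $(a,b)$ and a positive leading coefficient.

\begin{lemma}\label{lem:flatten}
For every $p_0\in\mathcal A$ and every $z\in\C\setminus[a,b]$ there is an interval $J$ such that $p_J:=2t_J^2-q^2$ satisfies $p_J(z)=p_0(z)$ and $p_J\ge p_0$ on $\R\setminus[a,b]$.
\end{lemma}

\begin{proof}
Consider
\[
\mathcal E=\{p\in\mathcal A: p(z)=p_0(z),\ p\ge p_0\text{ on }\R\setminus[a,b]\},
\]
which contains $p_0$. The set $\mathcal A$ is closed. Indeed, along a convergent sequence of polynomials we may assume that the points \eqref{eq:alt} converge, and consecutive limits are distinct because $q^2>0$ on $[a,b]$. The elements of $\mathcal E$ have all their zeros in $[a,b]$, so their leading coefficients are at most $\abs{p_0(z)}/\delta(z)^{2m}$. Hence $\mathcal E$ is compact, and we can choose $p\in\mathcal E$ with the largest leading coefficient.

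Let $P=p/q^2$, and let $y_1<\dots<y_{2m}$ be the zeros of $p$. We choose the points in \eqref{eq:alt} as follows. Let $x_0$ be the largest point of $[a,y_1]$ where $P=1$, and let $x_{2m}$ be the smallest point of $[y_{2m},b]$ where $P=1$. For $1\le k\le 2m-1$, let $x_k$ maximize $\abs{P}$ on $[y_k,y_{k+1}]$.

Suppose that $\abs{P(x_k)}>1$ for some $k$ with $1\le k\le 2m-1$, and define
\[
s(x)=(x-z)(x-\bar z)\prod_{\substack{1\le j\le 2m-1\\ j\ne k}}(x-x_j).
\]
This polynomial is real and monic of degree $2m$, and it vanishes at $z$. The product has an even number of factors, so $s\ge0$ at $x_0$, at $x_{2m}$ and on $\R\setminus[a,b]$. At the remaining points $x_j$ with $j\ne k$ it is zero. Therefore $p+\epsilon s\in\mathcal E$ for small $\epsilon>0$, which contradicts the choice of $p$.

It follows that $\abs P\le1$ on $J:=[x_0,x_{2m}]$ and that $P(x_k)=(-1)^k$ for all $k$. The function $p_J/q^2=2T_J^2-1$ has the same two properties, with its own $2m+1$ points in $J$. The leading coefficient of any $g\in\Pi_{2m}$ equals
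\[
\sum_{k=0}^{2m}\frac{(-1)^kg(x_k)}{\prod_{j\ne k}\abs{x_k-x_j}}.
\]
Since $\abs{p_J(x_k)}\le q(x_k)^2=(-1)^kp(x_k)$, the leading coefficient of $p_J$ is at most that of $p$. Equality forces $p_J(x_k)=p(x_k)$ for all $k$, and hence $p_J=p$. Exchanging the roles of the two polynomials shows that equality holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\tilde\rho_m$ from Lemma~\ref{lem:compress}. By Lemma~\ref{lem:small}(i), $\tilde\rho_m=q^2/r$ with $p_0:=2r-q^2\in\mathcal A$. Lemma~\ref{lem:flatten} gives an interval $J$ with $t_J(z)^2=r(z)$ and $t_J^2\ge r>0$ on $\R\setminus[a,b]$. Hence $T_J(z)^{-2}=\tilde\rho_m(z)=\rho_m(z)$, and $T_J^{-2}\le\tilde\rho_m\le\rho_m$ on $\R\setminus[a,b]$.
\end{proof}

We can now answer the question of the introduction. Let $\mathcal W\subset\Omega\cap\R$ be any set of reference shifts, with tolerances $\eps(w)>0$. We call a problem \emph{admissible} if $\eta_m(w)\le\eps(w)$ for all $w\in\mathcal W$. We call an interval admissible if $1/\abs{T_J(w)}\le\eps(w)$ for all $w\in\mathcal W$. Define
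\begin{equation}\label{eq:Phi}
\Phi(z)=\sup\{1/\abs{T_J(z)}: J\text{ admissible}\},
\end{equation}
with $\sup\emptyset=0$.

\begin{corollary}\label{cor:optimal}
For $z\in\Omega$, the values of $\rho_m(z)$ over all admissible problems are exactly the values of $T_J(z)^{-2}$ over all admissible intervals. In particular, $\eta_m(z)\le\Phi(z)$ for every admissible problem, and $\Phi(z)$ is the smallest number with this property.
\end{corollary}

\begin{proof}
An effective interval of an admissible problem is admissible. Conversely, the model problem of an admissible interval is admissible.
\end{proof}

\begin{remark}
Suppose that the tolerances refer to the relative Euclidean error instead, and let $\Phi_\pm$ be the function \eqref{eq:Phi} for the tolerances $\kappa(w)^{\pm1/2}\eps(w)$. By Lemma~\ref{lem:norms}, the worst relative Euclidean error at $z$ lies between $\kappa(z)^{-1/2}\Phi_-(z)$ and $\kappa(z)^{1/2}\Phi_+(z)$.
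\end{remark}

\section{Bounds for the linear system error}\label{sec:linsys}

From now on the reference shifts in the explicit formulas lie to the left of $a$. Shifts to the right of $b$ are covered by replacing $A$ with $-A$.

\subsection{One reference shift}\label{sec:one}

Let $\mathcal W=\{w\}$ with $w\in\Omega$, $w<a$, and let $\eps=\eps(w)$. We assume that
\begin{equation}\label{eq:range}
0<\eps\le1/\abs{T_{[a,b]}(w)}.
\end{equation}
This is no restriction, since $\eta_m(w)\le1/\abs{T_{[a,b]}(w)}$ for every problem, by Theorem~\ref{thm:main} and Lemma~\ref{lem:deriv}. Let $\mathcal F$ be the family of intervals with $\abs{T_J(w)}=1/\eps$. By Lemma~\ref{lem:deriv}, every admissible interval is contained in a member of $\mathcal F$. The following lemma describes this family.

\begin{lemma}\label{lem:slide}
The family $\mathcal F$ is a curve $c\mapsto[c,d(c)]$, with $d(c)$ smooth and increasing. It starts at an interval $J_L=[a,d_L]$ and ends at an interval $J_R=[c_R,b]$. For $z\in\Omega$, the derivative of $\abs{B_J(z)}$ along this curve has the sign of $\abs{h_{w,z}(d)}-\abs{h_{w,z}(c)}$.
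\end{lemma}

\begin{proof}
The members of $\mathcal F$ are the intervals on which $\abs{B_J(w)}$ takes a certain value. By Lemma~\ref{lem:deriv} and \eqref{eq:range}, there is a unique $c_R$ with $[c_R,b]\in\mathcal F$. For each $c\in[a,c_R]$ there is a unique $d(c)$ with $[c,d(c)]\in\mathcal F$, and for $c>c_R$ there is none. The implicit function theorem gives $d'(c)=S_+\varphi_J(w)^2/S_->0$. Using Lemma~\ref{lem:deriv} again, we obtain
\[
\frac{\mathrm d}{\mathrm dc}\log\abs{B_J(z)}=\frac{S_+\Real\varphi_J(z)}{d-c}\bigg(\frac{\varphi_J(w)^2}{\abs{\varphi_J(z)}^2}-1\bigg),
\qquad
\frac{\varphi_J(w)^2}{\abs{\varphi_J(z)}^2}=\frac{\abs{h_{w,z}(d)}}{\abs{h_{w,z}(c)}}.\qedhere
\]
\end{proof}

For real $z$, the function $\abs{h_{w,z}}$ is strictly decreasing on $[a,b]$ if $w<z<a$, and strictly increasing if $z<w$ or $z>b$. This gives a \emph{crossing property}. If $\abs{T_J(w)}=\abs{T_K(w)}$ and the left endpoint of $J$ is smaller than that of $K$, then for real $z\in\Omega$
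\begin{equation}\label{eq:cross}
\begin{aligned}
\abs{T_J(z)}&<\abs{T_K(z)}&&\text{if }w<z<a,\\
\abs{T_J(z)}&>\abs{T_K(z)}&&\text{if }z<w\text{ or }z>b.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:one}
Let $\mathcal W=\{w\}$ with $w\in\Omega$, $w<a$, assume \eqref{eq:range}, and let $z\in\Omega$.
\begin{enumerate}
\item[(i)] If $z$ is real, then
\[
\Phi(z)=\begin{cases}1/\abs{T_{J_L}(z)}&\text{if }w\le z<a,\\[2pt] 1/\abs{T_{J_R}(z)}&\text{if }z\le w\text{ or }z>b.\end{cases}
\]
Over all problems with $\eta_m(w)=\eps$, the values of $\eta_m(z)$ are exactly the numbers between $1/\abs{T_{J_L}(z)}$ and $1/\abs{T_{J_R}(z)}$, endpoints included.
\item[(ii)] If $z$ is not real and $\beta(z):=\max_{J\in\mathcal F}\abs{B_J(z)}$, then
\[
\frac{2\beta(z)}{1+\beta(z)^2}\le\Phi(z)\le\frac{2\beta(z)}{1-\beta(z)^2}.
\]
At most one member of $\mathcal F$ satisfies $\abs{h_{w,z}(c)}=\abs{h_{w,z}(d)}$, and the maximum is attained at this member, at $J_L$ or at $J_R$.
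\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:deriv}, $\abs{B_J(z)}$ has the same maximum over the admissible intervals as over $\mathcal F$. The formula in (i) then follows from \eqref{eq:TB} and \eqref{eq:cross}. If $\eta_m(w)=\eps$, an effective interval $J$ at $w$ belongs to $\mathcal F$ and satisfies $\eta_m(z)\ge1/\abs{T_J(z)}$. By \eqref{eq:cross}, this is at least the smaller of the two values at $J_L$ and $J_R$. The model problems of $\mathcal F$ attain all values in between.

The inequalities in (ii) follow from \eqref{eq:TB}. The function $\abs{h_{w,z}(x)}^{-2}=\abs{1-(z-w)/(x-w)}^2$ is a strictly convex quadratic in $1/(x-w)$. On $[a,b]$, therefore, $\abs{h_{w,z}}$ is either strictly monotone or first increasing and then decreasing. Both endpoints increase along $\mathcal F$, so $\abs{h_{w,z}(d)}-\abs{h_{w,z}(c)}$ vanishes at most once. We conclude by Lemma~\ref{lem:slide}.
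\end{proof}

The three candidate intervals in (ii) correspond to the three candidate points for the maximum of $\abs{h_{w,z}}$ in \cite[Lemma~3.1]{CGMM22}. Each is determined by scalar equations that do not involve the matrix.

\subsection{Several reference shifts}

In \cite[Section~3.2]{Simunec23} the reference shifts form a grid, and one grid point is used for each $z$. When the errors on the grid are known, the optimal bound between two grid points uses both of them, and the other grid points do not improve it.

\begin{theorem}\label{thm:two}
Let $w_1<w_2<a$ belong to $\Omega$. For every problem there is a unique interval $J$ with $\eta_m(w_i)=1/\abs{T_J(w_i)}$ for $i=1,2$. It satisfies
\[
\eta_m\le1/\abs{T_J}\ \text{ on }[w_1,w_2],\qquad \eta_m\ge1/\abs{T_J}\ \text{ on the rest of }\R\setminus[a,b].
\]
If $\mathcal W$ contains $w_1$, $w_2$ and no point between them, and $\eps(w)=\eta_m(w)$ for all $w\in\mathcal W$, then $\Phi=1/\abs{T_J}$ on $[w_1,w_2]$.
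\end{theorem}

\begin{proof}
Theorem~\ref{thm:one}(i) with $w=w_1$, the continuity of the curve $\mathcal F$ and \eqref{eq:cross} give existence and uniqueness. At the poles there is nothing more to prove.

Let $z\in(w_1,w_2)\cap\Omega$, and let $K$ be any interval with $\abs{T_K(w_i)}\ge\abs{T_J(w_i)}$ for $i=1,2$. We claim that $\abs{T_K(z)}\ge\abs{T_J(z)}$. Otherwise we could shrink $K$ until equality holds at $z$. Both inequalities at $w_1$ and $w_2$ would then be strict, contradicting the crossing property at $z$. Taking for $K$ an effective interval at $z$ proves the upper bound.

For $z\in(w_2,a)$, let $K$ be an effective interval at $w_2$. Then $\abs{T_K}=\abs{T_J}$ at $w_2$ and $\abs{T_K}\ge\abs{T_J}$ at $w_1$. The crossing property at $w_2$ gives $\eta_m(z)\ge1/\abs{T_K(z)}\ge1/\abs{T_J(z)}$. For $z<w_1$ or $z>b$, argue in the same way with an effective interval at $w_1$.

In the last statement, $J$ is admissible by the lower bound just proved, and the claim applies to every admissible $K$.
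\end{proof}

\subsection{Bound discussion}

The next proposition relates the optimal bound to the factor in \eqref{eq:old} and to the Chebyshev bound for the full interval.

\begin{proposition}\label{prop:compare}
In the setting of Theorem~\ref{thm:one}, define $\beta(z)=\max_{J\in\mathcal F}\abs{B_J(z)}$ for all $z\in\Omega$.
\begin{enumerate}
\item[(i)] We have $\Phi(z)\le\abs{q(z)/q(w)}\,\norm{h_{w,z}}_{[a,b]}^m\,\eps$. For fixed $m$ and poles, the ratio of the two sides tends to $1$ as $\eps\to0$.
\item[(ii)] With $\varphi=\varphi_{[a,b]}$, we have
\[
\frac{\beta(z)}{\abs{B_{[a,b]}(z)}}\le\bigg(\frac{\beta(w)}{\abs{B_{[a,b]}(w)}}\bigg)^{\vartheta}\le1,
\qquad
\vartheta=\frac{\abs{\varphi(z)+\varphi(w)}-\abs{\varphi(z)-\varphi(w)}}{\abs{\varphi(z)+\varphi(w)}+\abs{\varphi(z)-\varphi(w)}}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
If $\theta_1,\dots,\theta_m\in J$ are the zeros of $t_J$, then
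\[
\frac1{\abs{T_J(z)}}=\abs*{\frac{q(z)}{q(w)}}\,\frac1{\abs{T_J(w)}}\prod_{j=1}^m\abs{h_{w,z}(\theta_j)},
\]
which gives the inequality in (i). The members of $\mathcal F$ cover $[a,b]$, and their lengths tend to $0$ with $\eps$. Choosing one that contains a maximizer of $\abs{h_{w,z}}$ gives the limit.

For (ii), note that $B_{[a,b]}$ and $B_J$ have the same zeros. Hence $\log\abs{B_{[a,b]}/B_J}$ is harmonic on the complement of $[a,b]$ in the Riemann sphere, and it is nonnegative by Lemma~\ref{lem:deriv}. Apply Harnack's inequality in the right half-plane, in the variable $\varphi$.
\end{proof}

Thus the factor in \eqref{eq:old} is the slope of the optimal bound at $\eps=0$. The exponential growth of this factor is not reflected in $\Phi$, which by (ii) and \eqref{eq:TB} is bounded independently of $m$. Moreover, if the method gains $k$ digits over the Chebyshev bound at $w$, measured in terms of $\beta$, then it gains at least $\vartheta k$ digits at $z$. The fraction $\vartheta>0$ depends neither on $m$ nor on the poles. For instance, if $a>0$ and $w=-\sqrt{ab}$ is not a pole, then $\vartheta\ge(a/b)^{1/4}$ for all $z\le0$.

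\section{Error bounds for matrix functions and quadratic forms}\label{sec:matfun}

Assume that
\begin{equation}\label{eq:f}
f(x)=\int_\Gamma(x-z)^{-1}\de\mu(z),\qquad x\in[a,b],
\end{equation}
where $\Gamma\subset\C\setminus[a,b]$ and $\int_\Gamma\delta(z)^{-1}\abs{\mathrm d\mu(z)}<\infty$. This includes the Cauchy integral formula. It also includes the Cauchy--Stieltjes functions, by which we mean that $a>0$, $\Gamma=(-\infty,0]$ and $\mu$ is positive and nonzero. Since $f(A)\vec b-\f_m=\int_\Gamma\err_m(z)\de\mu(z)$, the bounds of the previous sections can be integrated.

\begin{theorem}\label{thm:matfun}
For every admissible problem and every $f$ of the form \eqref{eq:f},
\begin{equation}\label{eq:matfun}
\norm{f(A)\vec b-\f_m}_2\le\int_\Gamma\frac{\Phi(z)}{\delta(z)}\abs{\mathrm d\mu(z)},\qquad
\abs{\vec b^*(f(A)\vec b-\f_m)}\le\int_\Gamma\frac{\Phi(z)^2}{\delta(z)}\abs{\mathrm d\mu(z)}.
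\end{equation}
If $f$ is a Cauchy--Stieltjes function and $\norm{\vec y}_f^2:=\vec y^*f(A)^{-1}\vec y$, then
\begin{equation}\label{eq:rel}
\frac{\norm{f(A)\vec b-\f_m}_f^2}{\norm{f(A)\vec b}_f^2}\le\frac{\vec b^*(f(A)\vec b-\f_m)}{\vec b^*f(A)\vec b}\le\sup_{z\le0}\Phi(z)^2 .
\end{equation}
The right-hand side of \eqref{eq:rel} is the supremum of each of the two ratios over all admissible problems and all Cauchy--Stieltjes functions.
\end{theorem}

\begin{proof}
The bounds \eqref{eq:matfun} follow from Corollary~\ref{cor:optimal}, Lemma~\ref{lem:norms} and $\abs{G(z)}\le1/\delta(z)$.

In the Cauchy--Stieltjes case, let $e_i(z)$ be the component of $\err_m(z)$ along an eigenvector with eigenvalue $\lambda_i$. The Cauchy--Schwarz inequality gives
\[
\abs*{\int_\Gamma e_i(z)\de\mu(z)}^2\le f(\lambda_i)\int_\Gamma(\lambda_i-z)\abs{e_i(z)}^2\de\mu(z).
\]
Dividing by $f(\lambda_i)$, summing over an orthonormal eigenbasis and using \eqref{eq:energy}, we get
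\[
\norm{f(A)\vec b-\f_m}_f^2\le\int_\Gamma\eta_m(z)^2G(z)\de\mu(z)=\vec b^*(f(A)\vec b-\f_m).
\]
Since $\norm{f(A)\vec b}_f^2=\vec b^*f(A)\vec b=\int_\Gamma G\de\mu$, this proves \eqref{eq:rel}. For $f(x)=(x-z)^{-1}$ both ratios equal $\eta_m(z)^2$, so the last claim follows from Corollary~\ref{cor:optimal}.
\end{proof}

With one reference shift, the bounds \eqref{eq:matfun} are also sharp for each individual Cauchy--Stieltjes function, up to a factor that does not depend on $m$, $\eps$, $f$ or the poles. For $f(A)\vec b$ this requires a sign condition, which holds for example if every pole is infinite, zero or of even multiplicity.

\begin{proposition}\label{prop:fixedf}
In the setting of Theorem~\ref{thm:one}, let $f$ be a Cauchy--Stieltjes function. For one of the model problems of $J_L$ and $J_R$, the error in the quadratic form is at least $a/(2b)$ times its bound in \eqref{eq:matfun}. If $q$ does not change sign on $(-\infty,0]$, the same holds for the error in $f(A)\vec b$.
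\end{proposition}

\begin{proof}
For $z\le0$ we have $G(z)\ge1/(b-z)\ge(a/b)/\delta(z)$. Hence the error in the quadratic form is at least $(a/b)\int_\Gamma\eta_m^2/\delta\de\mu$ for every problem. If $q$ does not change sign, neither does $q/\chi$, and \eqref{eq:res} and \eqref{eq:quad} give
\[
\norm{f(A)\vec b-\f_m}_2\ge\frac{\abs{\vec u^*(f(A)\vec b-\f_m)}}{\norm{\vec u}_2}
=\int_\Gamma\eta_m(z)\bigg(G(z)\frac{\vec u^*(A-zI)^{-1}\vec u}{\norm{\vec u}_2^2}\bigg)^{1/2}\de\mu(z).
\]
The last integral is at least $(a/b)\int_\Gamma\eta_m/\delta\de\mu$. By Theorem~\ref{thm:one}(i), $\Phi$ is the pointwise maximum on $\Gamma$ of the functions $\eta_m$ of the two model problems. One of them therefore accounts for at least half of each integral in \eqref{eq:matfun}.
\end{proof}

\section{The Lanczos setting}\label{sec:lanczos}

\subsection{Bounds for shifted CG}

Let $q\equiv1$, and let $C_m$ be the Chebyshev polynomial of the first kind. For $x<a$ we have $\abs{T_J(x)}=C_m(\ell_J(x))$, where $\ell_J(x)=(c+d-2x)/(d-c)$. The optimal bounds then have closed forms.

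\begin{corollary}\label{cor:cg}
Let $q\equiv1$. For every problem, the function
\[
\tau_m(x)=\cosh\Big(\frac1m\arccosh\frac1{\eta_m(x)}\Big)
\]
is concave on $(-\infty,a)$. Suppose that $w<a$ and $\eta_m(w)\le\eps<1$, and put $L=\arccosh(1/\eps)$ and $\tau=\cosh(L/m)$. Then
\begin{equation}\label{eq:cg}
\frac1{\eta_m(z)}\ge
\begin{cases}
C_m\Big(1+(\tau-1)\dfrac{a-z}{a-w}\Big)&\text{if }w\le z<a,\\[10pt]
C_m\Big((\tau+1)\dfrac{b-z}{b-w}-1\Big)&\text{if }z\le w.
\end{cases}
\end{equation}
Each bound is attained if \eqref{eq:range} holds. For $w\le z<a$ we also have $\eta_m(z)\le2\eps^{\theta}$, with $\theta=\sqrt{(a-z)/(a-w)}$.
\end{corollary}

\begin{proof}
If $J$ is an effective interval at $z<a$, the affine function $\ell_J$ majorizes $\tau_m$ on $(-\infty,a)$ and agrees with it at $z$. This proves concavity. Moreover, $\ell_J(w)\ge\tau$, $\ell_J(a)\ge1$ and $\ell_J(b)\le-1$. Interpolating between $w$ and $a$, or extrapolating from $w$ and $b$, gives \eqref{eq:cg}. Equality holds for the model problems of $J_L$ and $J_R$, respectively.

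Write $1/\eta_m(z)=\cosh y$ with $y>0$. The first case of \eqref{eq:cg} says that $\sinh(y/2m)\ge\theta\sinh(L/2m)$, and the right-hand side is at least $\sinh(\theta L/2m)$. Hence $\eta_m(z)\le2e^{-\theta L}\le2\eps^\theta$.
\end{proof}

The last bound contains \eqref{eq:holder-intro}. As an illustration, take $[a,b]=[10^{-2},10^2]$ and $m=100$, and suppose that $\eta_m(w)\le10^{-12}$ at $w=-0.03$. At $z=0$, the factor in \eqref{eq:old} leads to the bound $4^{100}\cdot10^{-12}\approx1.6\cdot10^{48}$, and the Chebyshev bound for $[a,b]$ is about $0.27$. By \eqref{eq:cg}, the true worst case is about $1.4\cdot10^{-6}$.

\subsection{Bounds without a condition number}

We finally take $w=0$ and consider the operator monotone functions
\begin{equation}\label{eq:om}
f(x)=\int_0^\infty\frac{x}{x+t}\de\nu(t),
\end{equation}
where $\nu$ is a positive measure on $(0,\infty)$ with $\int(1+t)^{-1}\de\nu(t)<\infty$. Examples are $\log(1+x)$ and $x^\alpha$ with $0<\alpha<1$, for which $\mathrm d\nu=\pi^{-1}\sin(\alpha\pi)\,t^{\alpha-1}\de t$. For $0<\eps<1$ and $L=\arccosh(1/\eps)$, define
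\begin{equation}\label{eq:tstar}
t_*=\frac{b\,\tanh(L/2m)}{m\tanh L}\le\frac{b\,(1+\log(2/\eps))}{2m^2}.
\end{equation}
The inequality follows from $\tanh x\le x$, $L\coth L\le1+L$ and $L\le\log(2/\eps)$.

\begin{theorem}\label{thm:om}
Let $q\equiv1$, $b>0$ and $0<\eps<1$.
\begin{enumerate}
\item[(i)] Suppose that $A$ is Hermitian with spectrum in $(0,b]$, that $\norm{\vec b}_2=1$, and that $m$ steps of CG for $A\vec x=\vec b$, started from zero, give a relative $A$-norm error $\eta_m(0)\le\eps$. Then every $f$ of the form \eqref{eq:om} satisfies
\[
\norm{f(A)\vec b-\f_m}_2\le\eps\,f(t_*).
\]
\item[(ii)] For all $m\ge2$ and $\eps\le1/2$ there are $A$ and $\vec b$ satisfying these assumptions such that, for all $0<\alpha<1$,
\[
\min_{\vec y\in\kryl_m(A,\vec b)}\norm{A^\alpha\vec b-\vec y}_2\ge\frac{\sin(\alpha\pi)}{550}\,\eps\,t_*^\alpha .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $a\in(0,\lambda_{\min}(A))$. The polynomial $C_m$ is convex on $[1,\infty)$, with $C_m(\tau)=\cosh L$ and $C_m'(\tau)=m\sinh L/\sinh(L/m)$. For $t>0$, the second case of \eqref{eq:cg} therefore gives
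\[
\frac1{\eta_m(-t)}\ge C_m(\tau)+C_m'(\tau)(\tau+1)\frac tb=\frac1\eps\Big(1+\frac t{t_*}\Big).
\]
The method is exact for constants, so $f(A)\vec b-\f_m=-\int t\,\err_m(-t)\de\nu(t)$. By Lemma~\ref{lem:norms},
\[
t\norm{\err_m(-t)}_2\le\eta_m(-t)\le\eps\,\frac{t_*}{t_*+t},
\]
and integration against $\nu$ proves (i).

(ii) By scaling we may take $b=1$. Let $k=m-1$ and
\[
c=\tanh^2(L/2k),\qquad \lambda=\frac{\sqrt c}{6k},\qquad \lambda_\pm=(1\pm\eps)\lambda,\qquad P(x)=C_k\Big(\frac{1+c-2x}{1-c}\Big).
\]
Then $P(0)=1/\eps$, and $P$ has simple zeros $y_1,\dots,y_k\in(c,1)$. The identity $(c-x)(1-x)P'(x)^2=k^2(P(x)^2-1)$, evaluated at $y_j$ and at $0$, gives
\begin{equation}\label{eq:P}
\abs{P'(y_j)}\ge\frac k{\sqrt{y_j}},\qquad \sum_{j=1}^k\frac1{y_j}=\frac{\abs{P'(0)}}{P(0)}\le\frac k{\sqrt c}=\frac1{6\lambda}.
\end{equation}
Since $\tanh$ is concave and $\cosh L\ge2$, we have $k\sqrt c\ge\tanh(L/2)\ge1/\sqrt3$. Hence $\lambda\le\sqrt3\,c/6$ and $\lambda_+<c/2$.

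Let $\lambda_0,\dots,\lambda_m$ be the zeros of $D(x)=(x-\lambda_-)(x-\lambda_+)P(x)$, and set
\[
A=\operatorname{diag}(\lambda_i),\qquad W=\sum_{i=0}^m\frac1{\abs{D'(\lambda_i)}},\qquad \vec b=\big((W\abs{D'(\lambda_i)})^{-1/2}\big)_{i=0}^m.
\]
The polynomial $(1-x/\lambda)P(x)/P(0)$ has degree $m$ and equals $1$ at $0$. It vanishes at each $y_j$ and has modulus at most $\eps$ at $\lambda_\pm$. The optimality of CG thus gives $\eta_m(0)\le\eps$.

We next bound $W$. By \eqref{eq:P}, $P(\lambda_\pm)\ge P(0)(1-\lambda_+/(6\lambda))\ge3/(4\eps)$, so $\abs{D'(\lambda_\pm)}=2\eps\lambda P(\lambda_\pm)\ge3\lambda/2$. Also $\abs{D'(y_j)}\ge(y_j/2)^2k/\sqrt{y_j}\ge k\sqrt c\,y_j/4$. Therefore
\[
W\le\frac4{3\lambda}+\frac{4\sqrt3}{6\lambda}\le\frac5{2\lambda}.
\]
The functional $g\mapsto\sum_ig(\lambda_i)/D'(\lambda_i)$ annihilates $\Pi_{m-1}$, and it maps $x/(x+t)$ to $t/D(-t)$. For every $p\in\Pi_{m-1}$, the Cauchy--Schwarz inequality then yields
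\[
W\norm{A^\alpha\vec b-p(A)\vec b}_2\ge\sum_{i=0}^m\frac{\abs{\lambda_i^\alpha-p(\lambda_i)}}{\abs{D'(\lambda_i)}}\ge\frac{\sin(\alpha\pi)}\pi\int_0^\infty\frac{t^\alpha}{D(-t)}\de t .
\]
The integrand is positive. For $0\le t\le\lambda$, \eqref{eq:P} gives $D(-t)\le4\lambda^2e^{1/6}/\eps\le5\lambda^2/\eps$, so the integral is at least $\eps\lambda^{\alpha-1}/10$. Hence
\[
\norm{A^\alpha\vec b-p(A)\vec b}_2\ge\frac{\sin(\alpha\pi)}{25\pi}\,\eps\lambda^\alpha.
\]
Finally, $\lambda\ge t_*\tanh(L)/6\ge t_*/7$ because $\tanh L\ge\sqrt3/2$, and $175\pi<550$.
\end{proof}

For $e^{-m}\le\eps\le1/2$, the two sides of \eqref{eq:tstar} agree up to an absolute constant. In this range, for $m\ge2$ and $b=1$, the worst-case error for $A^{1/2}\vec b$ is therefore of order $\eps\sqrt{\log(2/\eps)}/m$. Using the factor $\norm{h_{0,-t}}_{[a,b]}^m=(1+t/b)^{-m}$ from \eqref{eq:old} in the same argument gives only the order $\eps/\sqrt m$.

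\section{Conclusions}\label{sec:conclusions}

For Hermitian matrices and conjugation-closed poles outside the spectral interval, we have found the exact worst-case relative error at a shift, given bounds at real reference shifts outside that interval. It is always determined by Chebyshev problems on subintervals. The factor used in \cite{CGMM22,Simunec23} is the limit of the optimal one for small tolerances, and the divergence observed with a fixed reference shift disappears when the optimal bound is used. Our bounds do not use the Ritz values, so they do not replace a posteriori bounds when these values are available. The proofs rely on the definiteness of $A-wI$, and they do not cover reference shifts that are nonreal or lie in a gap of the spectrum.

\end{document}
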